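# A Counting Proof of the Consistency of the Random Bin Density Estimate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random bin density estimate is a histogram whose bin boundaries are $k$ equally spaced sample quantiles of $n$ independent, identically distributed scalar samples. A short proof is presented that, if $k\to\infty$ and $k/n\to0$, the estimate converges in probability to the density at every point where the density is the finite derivative of the distribution function. This includes the consistency theorem of the report that proposed the estimate, which assumes a positive, continuously differentiable density near the point. The random bin is compared with a fixed number of nonrandom intervals. The only probability estimate needed is Chebyshev's inequality for a binomial count, and no distribution of an order statistic is used.

## CHAPTER I. INTRODUCTION

### I.1 The Convergence Problem

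The report [1] estimates a density $f$ by cutting the line into $k+1$ bins that hold nearly equal numbers of samples. The estimate at $x$ is $1/(k+1)$ divided by the width of the bin containing $x$. The main theorem of the report, Theorem 2 of Chapter IV, says that this estimate converges in probability to $f(x)$ when $k\to\infty$ and $k/n\to0$, provided that $f$ and $f'$ are continuous near $x$ and $f(x)\ne0$.

A proof must deal with two difficulties.

1. The samples determine both the bin boundaries and which bin contains $x$. A result about the $j$-th bin for a nonrandom $j$ therefore does not apply directly.
2. The number of samples per bin may grow arbitrarily slowly. Error probabilities cannot simply be added over all the bins.

### I.2 The Approach Taken

A nonrandom grid is laid through $x$, with a step equal to a small fixed fraction of the anticipated bin width. A bin that is too wide contains a grid interval that has too many samples. A bin that is too narrow lies inside a grid interval that has too few. Since the bin contains $x$, the number of grid intervals to be examined does not grow with $n$, and the index of the bin never enters. This removes both difficulties.

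Chapter II reviews earlier work. Chapter III contains the complete proof and can be read by itself.

## CHAPTER II. A SURVEY OF CONVERGENCE PROOFS

### II.1 Proofs Using Order Statistics

The argument in [1] first shows that a histogram built on the true quantiles converges to $f$. It then uses the joint Gaussian limit of sample quantiles, a Taylor expansion of the limiting variance, and a transformation theorem for asymptotically Gaussian variables. The Gaussian limit quoted there is for fixed quantile orders. The orders to which it is applied depend on $n$ and on the samples, so that step needs further justification.

Loftsgaarden and Quesenberry [2] proved consistency of the nearest neighbor estimate using the Beta distribution of the coverage of a sample block. The closest earlier results to the present theorem are those of Gessaman [3] and Van Ryzin [4]. Gessaman proved consistency of a multivariate estimate based on statistically equivalent blocks at points where the density is continuous and positive. In one dimension this is essentially the random bin estimate. Van Ryzin gave conditions for pointwise consistency of estimates based on differences of order statistics with random indices.

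### II.2 Proofs Using Sample Counts

The $\ell$-th nearest sample to $x$ is farther away than $r$ exactly when $[x-r,x+r]$ holds fewer than $\ell$ samples. Thus the nearest neighbor estimate can be studied through counts in nonrandom intervals. Moore and Yackel [5] transfer consistency theorems from fixed bandwidth estimates to nearest neighbor estimates in this way; see also Hjort [6, Section 5.5.A].

This exchange of widths for counts is borrowed below. It does not suffice by itself, because a random bin is not centered at $x$ and the possible bins are not nested. The remedy, bracketing by a finite grid, is borrowed from the usual proof of the Glivenko–Cantelli theorem.

### II.3 Uniform and Integrated Convergence

Devroye and Wagner [7] proved strong uniform consistency of the nearest neighbor estimate for uniformly continuous densities when the number of neighbors is $o(n)$ and grows faster than $\log n$. No such logarithmic condition is available in [1]. Lugosi and Nobel [8] proved almost sure $L_1$ consistency for a large family of data-dependent histograms, including those based on spacings. Convergence in $L_1$ does not give convergence at a prescribed point.

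## CHAPTER III. CONVERGENCE OF THE RANDOM BIN ESTIMATE

### III.1 Assumptions

Let $X_1,\dots,X_n$ be independent scalar samples with a common absolutely continuous distribution function $F$ and density $f$. Let $k=k(n)$ be positive integers such that $k\to\infty$ and $k/n\to0$. Put

$$h=\frac1{k+1},\qquad m=nh,$$

so that $h\to0$ and $m\to\infty$. Only $n$ large enough that $m\ge2$ is considered. The number of samples in a set $A$ is written $N(A)$.

### III.2 Presentation of the Estimate

Let $Y_1<\dots<Y_n$ be the ordered samples, which are distinct with probability one. The bin boundaries are

$$\xi_0=-\infty,\qquad \xi_j=Y_{\lfloor jm\rfloor+1}\quad(1\le j\le k),\qquad \xi_{k+1}=+\infty .$$

Given $x$, let $L\le x\le R$ be the consecutive boundaries that enclose it. If $x$ is itself a boundary, either adjacent bin may be taken. The estimate is

$$\hat f_n(x)=\frac{h}{R-L}.\tag{III.1}$$

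With the convention $h/\infty=0$, it vanishes in the two tail bins. This is the estimate (IV.22) of [1].

For $0\le j\le k+1$, at most $jm$ samples are less than $\xi_j$, and at least $jm$ samples are less than or equal to $\xi_j$. Subtracting these counts at two consecutive boundaries gives

$$N\big((L,R)\big)\ \le\ m\ \le\ N\big([L,R]\big).\tag{III.2}$$

This holds for the tail bins as well as the others.

### III.3 Convergence of the Estimate

**Theorem.** *Under the assumptions of Section III.1, $\hat f_n(x)\to f(x)$ in probability at every $x$ for which $F'(x)$ exists, is finite, and equals $f(x)$.*

The condition holds at every continuity point of $f$, so the theorem contains Theorem 2 of [1]. The proof uses one lemma on nonrandom intervals.

**Lemma.** *Let $x$ be as in the theorem, and fix $s,t\ge0$. If $W_n$ is the open or closed interval with endpoints $x-sh$ and $x+th$, then $N(W_n)/m\to(s+t)f(x)$ in probability.*

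**Proof of Lemma.** The count $N(W_n)$ is binomial with parameters $n$ and $p_n=F(x+th)-F(x-sh)$. By the definition of the derivative,

$$E\,\frac{N(W_n)}m=\frac{p_n}h\to(s+t)f(x),\qquad 
\operatorname{var}\frac{N(W_n)}m\le\frac1m\cdot\frac{p_n}{h}\to0 .$$

Chebyshev's inequality completes the proof. ∎

**Proof of Theorem.** Suppose first that $f(x)>0$. Fix an integer $q\ge3$, and lay a grid through $x$ with step

$$w=\frac{h}{q\,f(x)} .$$

For nonnegative integers $i$ and $j$, call

- $(x-iw,\ x+jw)$ a *long interval* if $i+j=q+1$,
- $[x-iw,\ x+jw]$ a *short interval* if $i+j=q-1$.

By the lemma, $N/m$ tends in probability to $1+1/q$ for each long interval and to $1-1/q$ for each short one. There are only $2q+2$ such intervals. So with probability tending to one, every long interval holds more than $m$ samples and every short interval holds fewer than $m$. When this happens, (III.2) shows that

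$$(L,R)\text{ contains no long interval, and }[L,R]\text{ lies in no short interval.}\tag{III.3}$$

In particular, $L$ and $R$ are finite.

Now round $L$ and $R$ to the grid, both inward or both outward. The width changes by less than $2w$, and the rounded endpoints still enclose $x$ because $x$ is a grid point. If $R-L\ge(q+2)w$, rounding inward leaves at least $q+1$ steps, so $(L,R)$ contains a long interval. If $R-L\le(q-2)w$, rounding outward gives at most $q-1$ steps, so $[L,R]$ lies in a short interval. Both cases are excluded by (III.3). Hence

$$(q-2)w<R-L<(q+2)w .$$

Since $h=qw\,f(x)$, it follows from (III.1) that, with probability tending to one,

$$\frac q{q+2}\,f(x)<\hat f_n(x)<\frac q{q-2}\,f(x).$$

The integer $q$ may be taken arbitrarily large, so the theorem holds when $f(x)>0$.

Suppose now that $f(x)=0$, a case not covered in [1], and fix $\varepsilon>0$. If $\hat f_n(x)\ge\varepsilon$, then $[L,R]$ lies in $[x-h/\varepsilon,\ x+h/\varepsilon]$. By (III.2), the latter interval then holds at least $m$ samples. By the lemma, the probability of this tends to zero. ∎

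### III.4 Remarks

The proof uses only $L\le x\le R$ and (III.2). It therefore also covers two variations described in [1]. In the first, $\xi_j$ is placed anywhere in $[Y_{jm},Y_{jm+1}]$ when $jm$ is an integer. In the second, the samples are known to lie in an interval $(a,b)$ containing $x$, and one takes $\xi_0=a$ and $\xi_{k+1}=b$. Neither change affects (III.2).

The consistency of the estimated likelihood ratio, Theorem 3 of [1], follows as it does there. Suppose that the training sets from two densities $f_1$ and $f_2$ satisfy the theorem at fixed points $y_1,\dots,y_r$, and that every $f_1(y_i)$ is positive. Products are continuous, and so are quotients with nonzero denominator. Hence, as both training sets grow,

$$\prod_{i=1}^r\frac{\hat f_2(y_i)}{\hat f_1(y_i)}\ \longrightarrow\ \prod_{i=1}^r\frac{f_2(y_i)}{f_1(y_i)}\qquad\text{in probability.}$$

The left side may be given any value when a denominator vanishes, since the probability of that event tends to zero.

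## CHAPTER IV. CONCLUSION

### IV.1 Comparison with Other Proofs

A proof through order statistics has several separate tasks. The table shows what becomes of each in Chapter III.

| Task in an order statistic proof | In the counting proof |
|---|---|
| Obtain a Beta law or a Gaussian limit | Only a binomial mean and variance are used |
| Account for the random index of the bin | (III.2) holds for every bin |
| Show that $x$ avoids the tail bins | A tail bin is simply too wide |
| Show that the bin shrinks, then convert its probability to a width | The width is bounded directly |

No conditioning, maximal inequality, exponential bound, or empirical process theorem is introduced in place of these steps. The only addition to the counting proof for a centered nearest neighbor interval is the rounding of two endpoints.

### IV.2 Concluding Remarks

The consistency theorem of [1] has been proved under its original conditions on $k$, with the smoothness and positivity assumptions replaced by the single condition that $F$ has finite derivative $f(x)$ at $x$. Pointwise consistency of such estimates is classical [3, 4], as are the two devices credited in Section II.2. The contribution here is the short proof obtained by combining them, which I have not seen given for this estimate. The comparison with [1] is based on its text. The accounts of [2]–[8] rest on abstracts, excerpts, later descriptions, and recollection, and not on a line-by-line reading. None of these works is needed for the proof.

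## REFERENCES

[1] The source report on sequential, distribution-free pattern classification with application to electroencephalograms: Chapter IV, "Random Bin Model," Theorem 2, and Chapter V, "Estimated SPRT," Theorem 3. (The copy used has no title page.)

[2] D. O. Loftsgaarden and C. P. Quesenberry, "A nonparametric estimate of a multivariate density function," *Ann. Math. Statist.* 36 (1965), 1049–1051.

[3] M. P. Gessaman, "A consistent nonparametric multivariate density estimator based on statistically equivalent blocks," *Ann. Math. Statist.* 41 (1970), 1344–1346.

[4] J. Van Ryzin, "A histogram method of density estimation," *Comm. Statist.* 2 (1973), 493–506.

[5] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Ann. Statist.* 5 (1977), 143–154.

[6] N. L. Hjort, *Notes on the Theory of Statistical Symbol Recognition*, arXiv:2606.11726.

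[7] L. P. Devroye and T. J. Wagner, "The strong uniform consistency of nearest neighbor density estimates," *Ann. Statist.* 5 (1977), 536–540.

[8] G. Lugosi and A. Nobel, "Consistency of data-driven histogram methods for density estimation and classification," *Ann. Statist.* 24 (1996), 687–706.
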